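# A SHORT PROOF OF SYMMETRIC DUALITY FOR STRICTLY CONVEX-CONCAVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## I. Introduction

A pair $(\bar x,\bar y)\in R^n_+\times R^m_+$ is a saddle point of a function $K$ when

$$\text{(S)}\qquad K(\bar x,y)\le K(\bar x,\bar y)\le K(x,\bar y)\qquad\text{for all } x\ge0,\ y\ge0 .$$

Dantzig, Eisenberg and Cottle [3] attached to $K$ two nonlinear programs, one for each half of (S). Their main result [3, Theorem 2] is that if either program has an optimal solution, then both do, and the optimal values agree. They assume that $K$ is twice continuously differentiable, strictly convex in $x$ and strictly concave in $y$, and that both programs satisfy the Kuhn-Tucker constraint qualification. This note proves their theorem by minimizing one auxiliary function on a small ball. The proof needs neither second derivatives nor the qualification.

The argument in [3] applies the multiplier theorem of Kuhn and Tucker [8], and then identifies the multiplier by using the definiteness of a Hessian. Strict convexity does not imply that definiteness, so the argument does not cover the whole of the stated theorem (see Appendix). The journal version [4] makes definiteness at the solution a hypothesis. Bazaraa and Goode [1] extended the programs to cones, and Rockafellar [10] developed a related correspondence through conjugate functions.

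A second approach to such duality theorems goes through a minimax theorem. It is due to Stoer [11] and to Mangasarian and Ponstein [9]; see also Karamardian [6]. Strict convexity already takes the place of Hessian conditions in that work, and we claim no priority for weakening the hypotheses. What we offer is the proof, which uses no multiplier, separation, minimax, fixed-point or implicit-function theorem.

One ingredient is classical: move $y$ along a segment, and follow the minimizer of a strictly convex function of $x$. It occurs in the proofs of the minimax theorem in Karlin [7, Vol. I, Ch. 1] and Ekeland and Temam [5, Ch. VI]; Calder [2] presents a related argument of Nikaidô. (The accounts given here of [5], [6], [7], [9] and [11] are from memory.) The device does not apply directly to the dual program, since in a feasible pair $(x,y)$ the point $x$ need not minimize $K(\cdot,y)$. The step we add is to subtract from $K$ a linear term that shrinks as $y$ moves. A single inequality then gives both primal feasibility and equality of the two values.

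Section II fixes the notation and hypotheses, and Section III contains the proof.

## II. The Symmetric Programs

Write $K_1$ and $K_2$ for the gradients of $K$ in $x$ and in $y$, and put

$$\xi(x,y)=K(x,y)-y^TK_2(x,y),\qquad \eta(x,y)=K(x,y)-x^TK_1(x,y).$$

The programs of [3] are:

| PRIMAL $(P)$ | DUAL $(P^*)$ |
|---|---|
| Minimize $\xi(x,y)$ | Maximize $\eta(x,y)$ |
| subject to $K_2(x,y)\le0$, $x\ge0$, $y\ge0$ | subject to $K_1(x,y)\ge0$, $x\ge0$, $y\ge0$ |

Their feasible sets are denoted by $P$ and $P^*$. Unless stated otherwise, we assume that:

(i) $K$ is continuously differentiable on an open set containing $R^n_+\times R^m_+$;

(ii) $K(\cdot,y)$ is strictly convex on $R^n_+$ for every $y\ge0$;

(iii) $K(x,\cdot)$ is strictly concave on $R^m_+$ for every $x\ge0$.

All three follow from the hypotheses of [3, Theorem 2]. Passing from $K$ to $L(y,x)=-K(x,y)$ preserves them and exchanges the two programs, with the signs of the objectives reversed. We refer to this as *symmetry*.

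We use two facts of calculus about a differentiable function $f$ on an orthant.

(A) If $f$ is convex, then $f(x)\ge f(z)+(x-z)^Tf'(z)$. If $f$ is strictly convex and $x\ne z$, the inequality is strict.

(B) If $z$ is a local minimizer of $f$ relative to the orthant, then $f'(z)\ge0$ and $z^Tf'(z)=0$. Indeed, each coordinate of $z$ can be increased, and each positive coordinate can also be decreased.

## III. Duality

We begin with weak duality. This is [3, Theorem 1], and we include its argument for completeness.

**THEOREM 1:** *If $(x,y)\in P$ and $(\bar x,\bar y)\in P^*$, then $\eta(\bar x,\bar y)\le\xi(x,y)$. Strictness in (ii) and (iii) is not needed for this.*

**Proof:** The outer inequalities below come from the constraints, and the inner ones from (A):

$$\begin{aligned}\eta(\bar x,\bar y)&\le K(\bar x,\bar y)+(x-\bar x)^TK_1(\bar x,\bar y)\le K(x,\bar y)\\ &\le K(x,y)+(\bar y-y)^TK_2(x,y)\le\xi(x,y).\end{aligned}$$

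Q.E.D.

**THEOREM 2 (Duality Theorem):** *Assume (i)–(iii). Every optimal solution of either program is an optimal solution of the other. In particular, if either program is solvable, then both are, and*

$$\max_{P^*}\eta=\min_P\xi .$$

**Proof:** By symmetry it suffices to start from a solution $(\bar x,\bar y)$ of $(P^*)$. Put $\mu=\eta(\bar x,\bar y)$ and $p=K_1(\bar x,\bar y)\ge0$. We claim that

$$K(\bar x,v)\le\mu\qquad\text{for all } v\ge0. \tag{1}$$

Suppose this fails for some $v\ge0$. Choose $r>0$ so that $K(x,v)>\mu$ throughout the compact set $B=\{x\ge0:\ |x-\bar x|\le r\}$. For $0\le t\le1$ define

$$y_t=(1-t)\bar y+tv,\qquad F_t(x)=K(x,y_t)-(1-t)\,p^Tx .$$

By (A) and strict convexity,

$$F_0(x)>F_0(\bar x)=\mu\qquad\text{for all } x\ge0,\ x\ne\bar x. \tag{2}$$

Hence the minimum of $F_0$ on the compact set $C=\{x\in B:\ |x-\bar x|=r\}$ exceeds $F_0(\bar x)$. Since $F_t\to F_0$ uniformly on $B$ as $t\to0$, we can fix $t\in(0,1)$ with $\min_C F_t>F_t(\bar x)$.

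Let $z$ minimize $F_t$ on $B$. Then $z\notin C$, so $z$ is a local minimizer relative to $R^n_+$, and (B) gives

$$K_1(z,y_t)\ge(1-t)p\ge0,\qquad z^TK_1(z,y_t)=(1-t)\,p^Tz .$$

The first relation says that $(z,y_t)\in P^*$. The second, followed by concavity in $y$, gives

$$\eta(z,y_t)=F_t(z)\ge(1-t)F_0(z)+tK(z,v)>\mu ,$$

because $F_0(z)\ge\mu$ and $K(z,v)>\mu$. This contradicts the optimality of $(\bar x,\bar y)$, and (1) is proved.

Since $\mu=K(\bar x,\bar y)-p^T\bar x\le K(\bar x,\bar y)$, it follows from (1) that $\bar y$ maximizes $K(\bar x,\cdot)$ on $R^m_+$ and that $K(\bar x,\bar y)=\mu$. Applying (B) to $-K(\bar x,\cdot)$, we obtain

$$K_2(\bar x,\bar y)\le0,\qquad \bar y^TK_2(\bar x,\bar y)=0. \tag{3}$$

Thus $(\bar x,\bar y)\in P$ and $\xi(\bar x,\bar y)=\mu$. By Theorem 1, this pair solves $(P)$. Q.E.D.

The proof has two further consequences. The first recovers the complementarity relations of [3] in the strict case, and the second recovers the main result of [4].

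**COROLLARY 1:** *Under (i)–(iii), a solution $(\bar x,\bar y)$ of either program satisfies (S), and*

$$\bar x^TK_1(\bar x,\bar y)=0=\bar y^TK_2(\bar x,\bar y).$$

**Proof:** By Theorem 2 the pair solves $(P^*)$, so the argument above applies. The equality $K(\bar x,\bar y)=\mu$ means that $p^T\bar x=0$, and the other relation is in (3). The left half of (S) is (1). The right half follows from (2), since $K(x,\bar y)\ge F_0(x)$ for $x\ge0$.

**COROLLARY 2:** *Assume (i), and assume (ii) and (iii) without strictness. A solution of $(P^*)$ at which $K$ is twice differentiable, with positive definite Hessian in $x$, also solves $(P)$. A solution of $(P)$ at which $K$ is twice differentiable, with negative definite Hessian in $y$, also solves $(P^*)$. In both cases the optimal values agree.*

**Proof:** By symmetry, consider the first case. Strictness entered the proof of Theorem 2 only through (2). Here $F_0$ is convex, with zero gradient and positive definite Hessian at $\bar x$. So $\bar x$ is a strict local minimizer of $F_0$, and by convexity it is the only minimizer on $R^n_+$. This is (2).

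## APPENDIX

### Three Examples Concerning the Hypotheses

In each example $m=n=1$. None of them is needed for the proofs above.

*The Hessian can vanish under the hypotheses of [3].* Take $K=x^4-y^4$. Then $P=P^*=R^2_+$. The constraint qualification holds, because every direction allowed by the linearized constraints generates a short segment in $R^2_+$. The function $\eta=-3x^4-y^4$ is maximized at the origin, where all first and second derivatives of $K$ vanish. Every multiplier $\bar u\ge0$ therefore satisfies conditions (16)–(21) of [3], and the conclusion $\bar u=\bar x$ drawn there does not follow from them. The proof in Section III covers this case.

*The constraint qualification can fail under (i)–(iii).* Take $K=(x-1)^4-(y-1)^4$. Then $P^*=\{x\ge1,\ y\ge0\}$, and $\eta=-(x-1)^3(3x+1)-(y-1)^4$ is maximized on $P^*$ at $(1,1)$. The only active constraint, $4(x-1)^3\ge0$, has zero gradient there. The direction $(-1,0)$ thus satisfies the linearized constraint, although no feasible arc leaves $(1,1)$ in that direction. Theorem 2 still applies.

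*Strictness cannot simply be omitted from Theorem 2.* Take $K=ye^{-x}-y^2$. This function is strictly concave in $y$. It is convex in $x$ for $y\ge0$, and strictly so unless $y=0$. The set $P^*$ is the half-line $x\ge0$, $y=0$, on which $\eta=0$, so $(P^*)$ is solvable. The program $(P)$ is to minimize $y^2$ subject to $2y\ge e^{-x}$ and $x\ge0$. Its infimum $0$ is not attained.
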